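\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Learning Orthogonal Dictionaries of Low Off-Diagonal Rank from Polylogarithmically Many Samples in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a broad class of fast orthogonal transforms can be learned from far fewer samples than their dimension. Let $Y=VX$, where $X$ is an unknown random sparse matrix and $V$ is an unknown $n\times n$ orthogonal matrix whose off-diagonal blocks have rank at most $m$. Even when a constant fraction of $X$ is nonzero, we recover $V$ to Frobenius error $\epsilon$ from $m^3\,\mathrm{polylog}(n/\epsilon)$ columns, in time $n\cdot\mathrm{poly}(m,\log(n/\epsilon))$. No incoherence or initial estimate is assumed. The class contains products of any number of Householder reflections, provided few of them cross each interval of coordinates. It also contains banded and wavelet bases and, after a known change of basis, the eigenbases of low-rank modifications of a known graph with separated eigenvalues. The output is itself a fast transform: a product of $O(n)$ sparse Householder reflections.
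\end{abstract}

\section{Introduction}

Orthogonal dictionary learning asks for the two factors of $Y=VX$. Only $Y\in\R^{n\times p}$ is observed, $V$ is orthogonal, and $X$ is sparse. An unstructured $V$ is expensive to apply, and at least about $n$ columns are needed to determine it. This has led to methods that learn fast transforms built from Householder reflections or Givens rotations \cite{rusu16,rusu17}. Dash and Siripuram \cite{ds} asked how many columns such structure saves. For one reflection $I-2uu\T$ with $\sum_iu_i$ large, they estimate $u$ in the $l_\infty$ sense from about $\log n$ columns in linear time. For a product of several reflections they give a heuristic.

Three observations suggest that the number of reflections is not the right measure of structure.
\begin{enumerate}
\item A product of $k$ reflections has $\rank(V-I)\le k$, so $\|V-I\|_F^2\le4k$. The Haar basis has squared distance at least $(2-\sqrt2)n$ from every signed permutation matrix. So even this very fast transform needs $\Omega(n)$ reflections.
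\item In graph learning, one of the motivations of \cite{ds}, $V$ is an eigenvector matrix. Changing one edge can change almost every eigenvector.
\item All these examples share a property: in a suitable known basis, their off-diagonal blocks have low (numerical) rank.
\end{enumerate}

We prove that this property alone makes a dictionary learnable from polylogarithmically many columns in nearly linear time, under the coefficient model of \cite{ds}. Every atom is recovered, including those spread over all $n$ coordinates.

\section{Problem formulation and result summary}
\label{sec:prob}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. For $S\subseteq[n]$, the matrix $I_S$ consists of the rows of the identity indexed by $S$, and $E_S=I_S\T I_S$. The matrix $[A;B]$ is $A$ stacked on $B$. Matrices may be empty.

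We observe $Y=VX+N$. As in \cite{ds}, the entries of $X$ are independent, with
\begin{equation}\label{eq:model}
X_{ij}=0\ \text{ w.p. }1-\theta,\qquad X_{ij}\sim\mathrm{Uniform}[1,2]\ \text{ w.p. }\theta .
\end{equation}
Here $\theta\in[1/n,1/2]$ is known. An entry has mean $\theta\mu$, where $\mu=3/2$. Its variance and third central moment are
\[
\sigma^2=\tfrac73\theta-\tfrac94\theta^2\ge\theta,\qquad
\kappa=\tfrac34\theta(1-\theta)(5-9\theta)\ge\sigma^3/20 .
\]
Every column of the noise $N$ has norm at most $\eta$. It may depend on the corresponding column of $X$, but the columns of $[X;N]$ are independent.

A \emph{dyadic interval of level $h$} is a nonempty set $\{j2^h+1,\dots,(j+1)2^h\}\cap[n]$. The top level is $h_1=\lceil\log_2n\rceil$. We say that $V$ has \emph{$\eta$-width at most $m$} if for every dyadic interval $B$ there is a set $S\subseteq[n]$ such that
\begin{equation}\label{eq:width}
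E_BV-VE_S\ \text{ is within $\eta$, in operator norm, of a matrix of rank at most $m$.}
\end{equation}
For $\eta=0$ we simply say \emph{width}. The condition then reads
\[
\rank V[B,S^c]+\rank V[B^c,S]\le m .
\]
The sets $S$ are unknown, and the width does not depend on the order of the columns. In particular, a hierarchically semiseparable (HSS) matrix of rank $k$ on the dyadic tree has width at most $2k$.

For this class we answer the three questions raised in \cite{ds}.
\begin{enumerate}
\item \emph{Samples.} Error $\epsilon$ is reached with $(m/\theta)^3\,\mathrm{polylog}(n/\epsilon)$ columns.
\item \emph{Sparsity and robustness.} The density may be as large as $1/2$. Inverse-polynomial errors are tolerated, both in $Y$ and in the rank condition.
\item \emph{Computation.} The time is $n\cdot\mathrm{poly}(m,1/\theta,\log(n/\epsilon))$.
\end{enumerate}
Time is counted in real arithmetic operations, with a $d\times d$ symmetric eigendecomposition costing $O(d^3)$. Section \ref{sec:main} gives the theorem and the algorithm, Section \ref{sec:ex} the applications, and Section \ref{sec:pfs} the proofs.

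\section{Prior work}

Provable algorithms for unstructured square dictionaries \cite{sww,sqw,zhai} use at least $n$ columns. So does the algorithm of \cite{nwh} for dictionaries with sparse atoms. The methods of \cite{rusu16,rusu17} learn fast transforms but have no recovery guarantee. The closest results are \cite{ds} and its sequel \cite{ds2}, which recovers one reflection from two binary columns by exhaustive search. We know of no earlier guarantee with $p\ll n$ for dictionaries far from a known basis, except where the problem reduces to small ones, as it does for block-diagonal or separable dictionaries or a repeated short filter.

An HSS matrix can be reconstructed from few products $Vx$ and $V\T x$ with \emph{known} vectors $x$ \cite{lm,ht}. Our problem is a blind version of this task. The level-by-level form of our factorization comes from that literature.

We also borrow several tools. Finding a tensor component as the top eigenvector of a Gaussian contraction is from \cite{mss}. The covariance correction for missing entries is from \cite{lounici}. Giving up a few rows in order to avoid incoherence assumptions is the idea behind partial matrix completion \cite{kllst}, and our potential function for it is in the spirit of \cite{dv}. The new ingredient is a recursion in which the coefficients given up on one interval are recovered on a larger one. The local problems never grow, and the error increases by only a constant factor per level.

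\section{Recovery for the orthogonal dictionary of small width}
\label{sec:main}

\begin{theorem}[Recovery]\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let $1\le m\le n$, $0<\epsilon<1/2$ and $\eta=(\epsilon/n)^{C_1}$. In the model of Section \ref{sec:prob}, suppose that
\begin{enumerate}
\item $V$ is orthogonal and has $\eta$-width at most $m$, and
\item $p\ge C_1(m/\theta)^3\log^{22}(n/\epsilon)$.
\end{enumerate}
Then, with probability at least $1-\epsilon/n$, Algorithm \ref{alg:main} returns $\hat V$ and $\hat X$ such that, after a permutation of the atoms,
\[
\|\hat V-V\|_F\le\epsilon,\qquad \max_{i,j}|\hat X_{ij}-X_{ij}|\le\epsilon,\qquad \operatorname{supp}\hat X=\operatorname{supp}X .
\]
The matrix $\hat V$ is given as a product of $O(n)$ Householder reflections, whose vectors have $O(m\log^4(n/\epsilon))$ nonzero entries each. Computing it takes $n\,(m\theta^{-1}\log(n/\epsilon))^{O(1)}$ operations. Each column of $\hat X$ then costs $O(nm\log^4(n/\epsilon))$.
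\end{theorem}

The idea is as follows. Once an interval is much longer than $m$, most of its dimensions are occupied by atoms lying almost entirely inside it. Third moments locate these atoms roughly, which reveals exactly where their coefficients vanish. At those positions we observe only interference, and the part of it that comes from the other atoms has low rank. We learn and cancel the interference, which gives most of the local coefficients to high accuracy. Orthogonality then lets us remove almost all dimensions of the interval, both from the data and from the coefficients. The remaining dimensions pass to the parent interval.

\paragraph{Parameters and batches.}
For a large absolute constant $C_0$, put
\[
\ell=\lceil C_0\log(n/\epsilon)\rceil,\quad \delta=1/\ell,\quad b=11m\ell^4,\quad p_0=\lceil b^3\ell^8/\theta^3\rceil,\quad q=(1-\theta)^2 .
\]
A \emph{new batch} consists of $p_0$ pairs $(y,y')$ of unused columns, and $\avg$ denotes the average over a batch. Intervals of the same level are processed in parallel and share their batches. If $x,x'$ are the coefficient vectors of a pair, we write
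\[
s=(x-x')/(\sqrt2\,\sigma).
\]
The entries of $s$ are independent, with mean zero and variance one.

\paragraph{What is stored.}
For an interval $B$ we keep a set $R_B$ of atoms already found, and a \emph{decoder} that maps a pair $(y,y')$ to an estimate $\hat s$ of $s$ on $R_B$. We also keep orthogonal matrices $[F_B;G_B]$ on $\R^B$ and $[\Phi_B;\Psi_B]$ on $\R^{R_B}$, padded with zeros to have $n$ columns. They will satisfy $F_BV\approx\Phi_B$. Thus $F_B,\Phi_B$ describe the finished dimensions, and $G_B,\Psi_B$ the remaining ones.

These matrices are stored as products of their small factors. The algorithm knows atoms only by labels of its own choosing, which accounts for the permutation in Theorem \ref{thm:main}. In the analysis we name them by their true indices. Below, ``the top $r$'' vectors means all of them if there are fewer than $r$.

\begin{algorithm}[H]
\caption{Finding $V,X$ for $Y=VX+N$}\label{alg:main}
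\textbf{Input:} $Y,m,\theta,\epsilon$\qquad\textbf{Output:} $\hat V,\hat X$
\begin{algorithmic}[1]
\State Set $h_0=\min(\lfloor\log_2b\rfloor,h_1-1)$. At level $h_0$ set $G_B=I_B$, with $R_B,F_B,\Phi_B,\Psi_B$ empty.
\For{$h=h_0+1,\dots,h_1$ and each $B$ of level $h$}
\State Set $r=5m$ if $h<h_1$, and $r=0$ if $h=h_1$.
\State Form the union $R$ and the stacks $F,G,\Phi,\Psi$ over the children of $B$.
\State For any pair of columns, write $z=G(y-y')/(\sqrt2\sigma)$.
\State Run Algorithms \ref{alg:find} and \ref{alg:refine} to get new atoms $\Omega$ and their decoder. Set $Z=[\Psi;I_\Omega]$.
\State On a new batch, form $Y_1$ and $X_1$ with columns $z/\sqrt{p_0}$ and $Z\hat s/\sqrt{p_0}$.
\State Set $M=X_1Y_1^\dagger$, where $\dagger$ denotes the pseudoinverse.
\State Let the rows of $Q_2$ be the top $r$ left singular vectors of $X_1-MY_1$.
\State Complete $Q_2$ to an orthogonal matrix $[Q_1;Q_2]$.
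\State Set $F'=(Q_1MM\T Q_1\T)^{-1/2}Q_1M$, and complete it to an orthogonal $[F';G']$.
\State Set $R_B=R\cup\Omega$, $F_B=[F;F'G]$, $G_B=G'G$, $\Phi_B=[\Phi;Q_1Z]$, $\Psi_B=Q_2Z$.
\EndFor
\State Set $\hat V=F_{[n]}\T\Phi_{[n]}$. Let $\hat X$ be $\hat V\T Y$ with entries of magnitude below $1/2$ set to zero.
\end{algorithmic}
\end{algorithm}

For a symmetric $3$-tensor $\mathcal T$, let $\mathcal T(g)$ be the matrix obtained by contracting one index with $g$.

\begin{algorithm}[H]
\caption{Finding local atoms roughly}\label{alg:find}
\begin{algorithmic}[1]
\State On a new batch, set $\bar y=\avg Gy$ and $\hat{\mathcal T}=\kappa^{-1}\avg\,(Gy-\bar y)^{\otimes3}$.
\State For $b^{11}$ independent standard Gaussian vectors $g$, compute a unit eigenvector $u$ for the largest eigenvalue of $\hat{\mathcal T}(g)$. Both $u$ and $-u$ are candidates.
\State Accept the candidates with $\hat{\mathcal T}(u,u,u)\ge1-14\delta$. Keep a maximal subset of them with pairwise inner products below $1/2$.
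\State On a new batch, discard every $u$ with $\|\avg\,(u\T z)\Psi\hat s\|>1/2$.
\State Return the remaining vectors $(u_i)_{i\in\Omega_0}$. The \emph{support test} declares $x_i=0$ for a column $y$ if $|u_i\T(Gy-\bar y)+\theta\mu|<1/2$.
\end{algorithmic}
\end{algorithm}

The next algorithm maintains a set $\Omega\subseteq\Omega_0$ and matrices $J,U$ with rows indexed by $\Omega$. The columns of $U$ are orthonormal. For a pair of columns, let $D$ be the diagonal matrix with $D_i=1$ if $x_i=x_i'=0$ and $D_i=0$ otherwise, for $i\in\Omega$. The support test supplies $D$. Put
\[
\Pi=I-UU\T,\qquad \Gamma=I-U(U\T DU)^{-1}U\T D .
\]

\begin{algorithm}[H]
\caption{Finding local coefficients accurately}\label{alg:refine}
\begin{algorithmic}[1]
\State Set $\Omega=\Omega_0$. Let $J$ have rows $u_i\T$, and let $U$ be empty.
\For{$\ell$ rounds}
\State On a new batch, compute the residuals $v=D\Gamma Jz$.
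\State Set $\hat M=q^{-1}\avg vz\T$ and $\hat\Sigma=q^{-2}\avg vv\T-(q^{-2}-q^{-1})\diag(\avg vv\T)$.
\State Let $\mathcal S$ be spanned by the columns of $U$ and the top $r$ eigenvectors of $\hat\Sigma-\hat M\hat M\T$.
\State Apply Lemma \ref{lem:trim} to $\mathcal S$ to obtain the new $\Omega$ and $U$.
\State Replace $J$ by the rows of $J-\hat M$ indexed by the new $\Omega$.
\EndFor
\State Solve $\sum_j\Pi_{ij}^2t_j=(\Pi JJ\T\Pi)_{ii}$, $i\in\Omega$, for $t$.
\State Return $\Omega$ and the decoder $\hat s_\Omega=\diag(t)^{-1/2}\Gamma Jz$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark (noise).} With so few columns, the noise level per entry must be polynomially small, even for one reflection. For large even $n$, take $e^{\Omega(n)}$ vectors $u$ with entries $\pm n^{-1/2}$, zero sum, and pairwise inner products in $[-1/2,1/2]$. Their reflections are at Frobenius distance at least $1$ from each other, even after permuting columns. Under $\mathcal N(0,\nu^2I)$ noise, the law of a column has Kullback--Leibler divergence at most $\E\|2uu\T x\|^2/(2\nu^2)=2\sigma^2/\nu^2$ from its law for $V=I$. Fano's inequality then forces $p=\Omega(n\nu^2)$.

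\medskip
\noindent\textbf{Remark (scope).} The result is asymptotic. Its exponents are large and have not been optimized, and we report no simulations. The order of the coordinates must be known. The proof uses that the nonzero coefficients are bounded away from zero and that their law is skewed, so it does not cover Bernoulli--Gaussian coefficients.

\section{Recovery for Householder products, wavelets and graph bases}
\label{sec:ex}

Say that $I-2uu\T$ \emph{crosses} $B$ if the support of $u$ meets both $B$ and its complement.

\begin{lemma}\label{lem:ex}
\begin{enumerate}
\item[(a)] A product of any number of Householder reflections has width at most $2k$ if each dyadic interval is crossed by at most $k$ of them.
\item[(b)] An orthogonal matrix with $V_{ij}=0$ whenever $i,j$ are at cyclic distance more than $k$ has width at most $4k$. A one-dimensional periodic orthogonal wavelet basis with filters of length $k$ has width $O(k\log n)$.
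\item[(c)] Let $L_0,L_1$ be symmetric, with norms at most $1$ and $\rank(L_1-L_0)\le k$. Suppose that the eigenvalues of $L_0$ are separated by at least $g\in(0,1]$. Let $V_0,V_1$ be orthogonal eigenvector matrices, with $V_0$ sorted by eigenvalue. For $0<\eta<1$, the matrix $V_0\T V_1$ has $\eta$-width $O(k\log(2n/g)\log(2/\eta))$.
\end{enumerate}
\end{lemma}

Applying Theorem \ref{thm:main} to $Y$, or to $V_0\T Y$ in case (c), gives the following.

\begin{corollary}
In the model of Theorem \ref{thm:main}, each of the following dictionaries can be learned to Frobenius error $\epsilon$ from $(k/\theta)^3\,\mathrm{polylog}(n/\epsilon)$ columns:
\begin{enumerate}
\item any dictionary in Lemma \ref{lem:ex}(a) or (b);
\item the eigenbasis $V_1$ in Lemma \ref{lem:ex}(c), if $V_0$ is known and $g\ge n^{-O(1)}$.
\end{enumerate}
The time is $n\cdot\mathrm{poly}(k,1/\theta,\log(n/\epsilon))$, plus that of computing $V_0\T Y$ in the second case.
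\end{corollary}

The first case includes every product of $k$ reflections, which is the setting of \cite{ds}, with no condition on the vectors. The second includes any graph that differs in $k$ unknown edges from a known graph satisfying the gap condition. For the path graph, $V_0$ is the discrete cosine transform and $g=\Theta(n^{-2})$. So the DCT+ transforms of \cite{dctplus}, and their versions of polylogarithmic rank, can be learned in nearly linear time when the update has polynomially bounded norm.

\section{Proofs and other details}
\label{sec:pfs}

\subsection{Conventions and the induction hypothesis}

The letter $C$ denotes absolute constants that do not depend on $C_0$ or $C_1$. Taking $C_0$ large makes $\ell$ larger than any such constant. An event holds \emph{w.h.p.} if, given everything computed earlier, it fails with probability at most $2ne^{-\ell/960}$. We use only $\mathrm{poly}(n,\ell)$ such events. For large $C_0$ they therefore all hold with probability at least $1-\epsilon/n$.

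For a dyadic interval $B$ put
\[
P_B=V\T E_BV,\qquad S_B=\{i:(P_B)_{ii}>1/2\}.
\]
The sets $S_B$ increase with $B$, and disjoint intervals have disjoint sets. Let $\eta_h=C_*^h\,n^2(\eta+2^{-\ell})$, where the absolute constant $C_*\ge1$ is fixed in Section \ref{sec:finish}. We prove by induction that every $B$ of level $h\ge h_0$ satisfies
\begin{equation}\label{eq:inv}
\begin{gathered}
R_B\subseteq S_B,\qquad \rows(G_B)\le b,\qquad \rows(\Psi_B)\le5m,\qquad \|F_BV-\Phi_B\|_F\le\eta_h,\\
\avg\|\hat s_{R_B}-s_{R_B}\|^2\le\eta_h^2\quad\text{on every later batch.}
\end{gathered}
\end{equation}
This is trivial at level $h_0$. Fix $B$ of level $h>h_0$ whose children satisfy \eqref{eq:inv}, and put $\zeta=4\eta_{h-1}$. Since $C_*^{h_1}=n^{O(1)}$, choosing first $C_0$ and then $C_1$ large ensures
\begin{equation}\label{eq:zeta}
n^2(\eta+2^{-\ell})\le\zeta\le4\eta_{h_1}\le\epsilon/(n\ell^2).
\end{equation}
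The induction step uses no other information about the size of $\zeta$, so its constants do not depend on $C_*$.

Let $A=GV$. This matrix has $K\le\min(2b,n)$ orthonormal rows. Write $a_i$ for its columns and $P=A\T A$. For every pair of columns,
\begin{equation}\label{eq:z}
\|z-As\|\le\sqrt{2n}\,\eta .
\end{equation}

\begin{lemma}[Batch averages]\label{lem:avg}
Let $w$ be $s$ or $(x-\theta\mu\mathbf 1)/\sigma$. Let $\xi$ be a function of $(x,x')$ with values in a Euclidean space, fixed before the batch is drawn. Suppose that $\|\xi\|\le\prod_{j=1}^k\|W_jw\|$ for fixed matrices $W_j$, with $k\le3$. Then w.h.p.
\[
\|\avg\xi-\E\xi\|\le\beta\prod_j\|W_j\|_F,\qquad\text{where }\beta=Cb^{-3/2}\ell^{-2}.
\]
\end{lemma}

\begin{proof}
For independent centered vectors $\xi_i$ and $a\ge2$, symmetrization and Khintchine's inequality give $\|\sum_i\xi_i\|_{L^a}\le C\sqrt a\,(\sum_i\|\xi_i\|_{L^a}^2)^{1/2}$. The entries of $w$ are independent, centered and bounded by $2/\sqrt\theta$. Hence $\|W_jw\|_{L^{3\ell}}\le C\sqrt{\ell/\theta}\,\|W_j\|_F$. H\"older's inequality and a second application give
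\[
\|\avg\xi-\E\xi\|_{L^\ell}\le C\ell^2\theta^{-3/2}p_0^{-1/2}\prod_j\|W_j\|_F .
\]
Markov's inequality for the $\ell$-th moment finishes the proof.
\end{proof}

In particular, w.h.p.\ $\avg\|Ws\|^2\le2\|W\|_F^2$ for a fixed $W$. If $W$ has at most $7b$ rows and they are orthonormal, then w.h.p.
\begin{equation}\label{eq:embed}
\tfrac12I\preceq\avg\,(Ws)(Ws)\T\preceq2I .
\end{equation}

\subsection{The local problem}

\begin{lemma}\label{lem:local}
We have $R\subseteq S_B$, and the following hold.
\begin{enumerate}
\item[(a)] $K\le|S_B\setminus R|+\rows(\Psi)+2m$.
\item[(b)] All but at most $4m\ell$ indices $i\in S_B\setminus R$ have $\|a_i\|^2\ge1-\delta$. At the top level, all of them do.
\item[(c)] For every $\Omega\subseteq S_B\setminus R$, the matrix $[\Psi;I_\Omega](I-P)$ is within $\zeta$, in Frobenius norm, of a matrix of rank at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
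The inclusion follows from \eqref{eq:inv} for the children. Take $S$ from \eqref{eq:width}. The matrix $P_B-E_S=V\T(E_BV-VE_S)$ has norm at most $1$, and all but $m$ of its singular values are at most $\eta$. Therefore
\begin{equation}\label{eq:mass}
\sum_{i\in S}\bigl(1-(P_B)_{ii}\bigr)+\sum_{i\notin S}(P_B)_{ii}=\|P_B-E_S\|_F^2\le m+n\eta^2\le2m .
\end{equation}
The left side is smallest for $S=S_B$, so it is at most $2m$ for $S_B$ too. Each index in $S\triangle S_B$ contributes at least $1/2$ to \eqref{eq:mass}, so $|S\triangle S_B|\le4m$. Thus $P_B-E_{S_B}$ is within $\sqrt n\,\eta$, in Frobenius norm, of a matrix of rank at most $5m$. At the top level $P_B=E_{S_B}=I$.

(a) We have $K=|B|-\rows(\Phi)=|B|-|R|+\rows(\Psi)$. Also $|B|=\tr P_B\le|S_B|+2m$ by \eqref{eq:mass}.

(b) By \eqref{eq:mass}, at most $4m\ell$ indices in $S_B$ have $(P_B)_{ii}<1-\delta/2$, and at the top level none do. For $i\notin R$ we have $\Phi e_i=0$. Hence $\|a_i\|^2=(P_B)_{ii}-\|FVe_i\|^2\ge(P_B)_{ii}-\zeta^2$, and $\zeta^2\le\delta/2$.

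(c) We have $P=P_B-(FV)\T FV$ and $\Phi\T\Phi=E_R-\Psi\T\Psi$. Since $\|FV-\Phi\|_F\le\sqrt2\eta_{h-1}$, it follows that
\[
P=E_{S_B\setminus R}+\Psi\T\Psi+L+\Delta,\qquad\rank L\le r,\quad\|\Delta\|_F\le2\sqrt2\eta_{h-1}+\sqrt n\,\eta\le\zeta .
\]
The projector $E_{S_B\setminus R}+\Psi\T\Psi$ fixes the orthonormal rows of $Z=[\Psi;I_\Omega]$. So $Z(I-P)=-ZL-Z\Delta$.
\end{proof}

\subsection{Details on Algorithm \ref{alg:find}}

\begin{lemma}\label{lem:find}
On a polynomial number of events that each hold w.h.p., the following is true. The output is indexed by a set $\Omega_0\subseteq S_B\setminus R$ with $|\Omega_0|\le4b$. This set contains every $i\notin R$ with $\|a_i\|^2\ge1-\delta$. Each $u_i$ satisfies $u_i\T a_i\ge1-15\delta$, and the support test is correct on all later batches.
\end{lemma}

\begin{proof}
\emph{The tensor.} Let $\mathcal T=\sum_ja_j^{\otimes3}$ and $w=A(x-\theta\mu\mathbf 1)/\sigma$. By independence, $\E w^{\otimes3}=(\kappa/\sigma^3)\mathcal T$. Lemma \ref{lem:avg} gives
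\[
\|\avg w^{\otimes3}-\E w^{\otimes3}\|_F\le\beta K^{3/2},\quad\|\avg w\|\le\beta\sqrt K,\quad\|\avg ww\T\|_F\le2\sqrt K .
\]
So centering at the sample mean changes the third moment by at most $C\beta K$. The noise moves each centered and scaled vector by at most $2\sqrt n\,\eta$, which changes the third moment by at most $Cn^{3/2}\eta$. Altogether $\|\hat{\mathcal T}-\mathcal T\|_F\le C\ell^{-2}\le\delta$.

\emph{Accepted candidates are near atoms.} For a unit vector $u$ we have $\sum_j(u\T a_j)^2=1$, so $\mathcal T(u,u,u)\le\max_ju\T a_j$. An accepted $u$ therefore has an index $i$ with
\begin{equation}\label{eq:near}
u\T a_i\ge1-15\delta,\qquad\text{that is,}\qquad\|A\T u-e_i\|^2\le30\delta .
\end{equation}
Then $(P_B)_{ii}\ge\|a_i\|^2\ge1-30\delta$, so $i\in S_B$. There are at most $2K\le4b$ such indices, since $\sum_j\|a_j\|^2=K$. Because $A\T$ preserves inner products, line 3 keeps exactly one candidate for each index that occurs.

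\emph{Well-localized atoms are accepted.} Suppose $\|a_i\|^2\ge1-\delta$, and let $a=a_i/\|a_i\|$. Then $\sum_{j\ne i}(a\T a_j)^2\le\delta$. Write $g=ta+g'$ with $g'\perp a$, and let $t_0=\sqrt{2\log(4K)}$. Using $e^{-c/x}\le xe^{-c}$ for $c\ge1$ and $0<x\le1$, we get
\[
\mathbb P\Bigl(\max_j|a_j\T g'|>t_0\Bigr)\le2e^{-t_0^2/2}\sum_j\|a_j\|^2=\tfrac12 .
\]
By Markov's inequality, $\|(\hat{\mathcal T}-\mathcal T)(g')\|_F>2\delta$ has probability at most $1/4$. Independently of $g'$, we have $t\ge3t_0$ with probability at least $b^{-10}/C$. So w.h.p.\ some trial has $t\ge3t_0$ and avoids both bad events.

In that trial $|a_j\T g|\le t\sqrt\delta+t/3\le t/2$ for $j\ne i$. Hence
\[
\hat{\mathcal T}(g)=t\|a_i\|^3aa\T+M_1+M_2,\qquad\|M_1\|\le t/2,\quad\|M_1a\|\le t\sqrt\delta/2,\quad\|M_2\|\le2t\delta,
\]
where $M_1=\sum_{j\ne i}(a_j\T g)a_ja_j\T$. Testing on $a$ shows that the largest eigenvalue is at least $0.9t$. Let $u'$ be the component of its eigenvector $u$ orthogonal to $a$. The eigenvalue equation gives
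\[
0.9t\|u'\|\le t\sqrt\delta/2+t\|u'\|/2+2t\delta,
\]
so $\|u'\|\le2\sqrt\delta$. With the right sign, $u\T a_i\ge1-4\delta$. Then $\mathcal T(u,u,u)\ge(1-4\delta)^3-(8\delta)^{3/2}\ge1-13\delta$, and $u$ is accepted.

\emph{Old atoms are discarded.} By Lemma \ref{lem:avg}, \eqref{eq:inv} and \eqref{eq:z}, the average in line 4 is within $C(\beta\sqrt m+\zeta)$ of $\Psi A\T u$. By \eqref{eq:near} it is then within $0.1$ of $\Psi e_i$. If $i\notin R$, then $\Psi e_i=0$. If $i\in R$, then $\|\Phi e_i\|\le\|FVe_i\|+\zeta\le\sqrt{30\delta}+\zeta$, so $\|\Psi e_i\|\ge0.9$. Thus line 4 removes exactly the indices in $R$.

\emph{The support test.} Since $\|\bar y-\theta\mu A\mathbf 1\|\le\sigma\beta\sqrt K+\eta$, the quantity $u_i\T(Gy-\bar y)+\theta\mu$ is within $1/8$ of
\[
x_i+(A\T u_i-e_i)\T(x-\theta\mu\mathbf 1).
\]
For a later column, $x$ is independent of $A\T u_i$. By \eqref{eq:near} and Hoeffding's inequality, the second term exceeds $1/4$ in magnitude with probability at most $2e^{-\ell/960}$. Since $x_i\in\{0\}\cup[1,2]$, the test is otherwise correct.
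\end{proof}

\subsection{Details on Algorithm \ref{alg:refine}}

The following lemma takes the place of an incoherence assumption.

\begin{lemma}[Trimming]\label{lem:trim}
Let $\mathcal S\subseteq\R^\Omega$ have dimension $d$. In time $\mathrm{poly}(|\Omega|)$ one can find $\Omega'\subseteq\Omega$ with $|\Omega\setminus\Omega'|\le2d\ell^2$, and a matrix $U$ with at most $d$ orthonormal columns in $\R^{\Omega'}$, with two properties. Every row of $U$ has squared norm at most $\delta$. For every $w\in\mathcal S$, the restriction $w_{\Omega'}$ is within $d2^{-\ell}\|w\|$ of $\range U$.
\end{lemma}

\begin{proof}
Start with a matrix $Q$ whose columns are an orthonormal basis of $\mathcal S$. Repeat these moves while one applies.
\begin{enumerate}
\item[(i)] If $\min_{\|c\|=1}\|Qc\|<2^{-\ell}$, restrict $Q$ to the orthogonal complement of a minimizer. This removes one column.
\item[(ii)] Otherwise, if some row has leverage $Q_i(Q\T Q)^{-1}Q_i\T>\delta$, delete that row.
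\end{enumerate}
Let $U$ be an orthonormal basis of the final range. Its squared row norms are the leverages, so they are at most $\delta$. Move (i) occurs at most $d$ times. Each occurrence contributes at most $2^{-\ell}\|w\|$ to the distance.

To count deletions, consider $\sum_j\max\{0,\log(2^\ell\sigma_j(Q))\}$, where $\sigma_j(Q)$ are the singular values. This quantity starts at $d\ell\log2$, never increases, and is nonnegative. At most $d$ deletions are followed directly by move (i). Every other deletion keeps all singular values at least $2^{-\ell}$ and multiplies $\det(Q\T Q)$ by less than $1-\delta$. It therefore lowers the quantity by at least $\delta/2$. The number of deletions is at most $d+2d\ell^2\log2\le2d\ell^2$.
\end{proof}

\begin{lemma}\label{lem:refine}
Algorithm \ref{alg:refine} returns $\Omega$ with $|\Omega_0\setminus\Omega|\le2r\ell^4$. On a polynomial number of events that each hold w.h.p., its decoder satisfies $\avg\|\hat s_\Omega-s_\Omega\|^2\le C\zeta^2$ on every later batch.
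\end{lemma}

\begin{proof}
There are $\ell$ rounds and $\dim\mathcal S\le r\ell$ in each, so Lemma \ref{lem:trim} gives the first claim. For the second we measure progress by
\[
\rho=\min_{\Lambda\text{ diagonal}}\|\Pi(JA-\Lambda I_\Omega)\|_F .
\]
Let $\Lambda=\diag(\lambda_i)$ be the minimizer, and let $W=\Pi(JA-\Lambda I_\Omega)$. The definition of $\Pi$ and the optimality of $\Lambda$ give
\begin{equation}\label{eq:W}
U\T W=0,\qquad W_{ii}=0\quad(i\in\Omega).
\end{equation}
We will maintain
\begin{equation}\label{eq:keep}
0.9\le\lambda_i\le1.1,\qquad\|J\|_F\le4\sqrt n,\qquad\rho\le\sqrt n .
\end{equation}
Initially $\lambda_i=u_i\T a_i\in[1-15\delta,1]$ and $\rho\le\|J\|_F\le\min(\sqrt n,2\sqrt b)$.

\emph{Step 1: the residual is close to $DWs$.} We use the matrix Chernoff bound \cite{tropp} in the following form. A sum of independent positive semidefinite $d\times d$ matrices of norm at most $\delta$, with mean $qI$, has an eigenvalue below $q/2$ with probability at most $de^{-q/(8\delta)}$. Since $q\ge1/4$, w.h.p.\ $U\T DU\succeq I/8$ for any given pair. Then $\|(U\T DU)^{-1}U\T D\|\le\sqrt8$ and $\|\Gamma\|\le4$.

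We have $\Gamma U=0$. Also $\Gamma\Lambda s_\Omega=\Lambda s_\Omega$, because $Ds_\Omega=0$. Together with \eqref{eq:z} and \eqref{eq:keep}, this gives
\begin{equation}\label{eq:dec}
\|\Gamma Jz-\Lambda s_\Omega-\Gamma Ws\|\le C\zeta .
\end{equation}
Multiplying by $D$ yields $v=DWs+f$, where $\|f\|\le\sqrt8\|U\T DWs\|+C\zeta$. By \eqref{eq:W},
\[
U\T DWs=\sum_{i\in\Omega}\sum_{j\ne i}(D_i-q)s_j\,W_{ij}U_i\T ,
\]
where $U_i$ is the $i$-th row of $U$. The pairs $(D_i,s_i)$ are independent, and $\E(D_i-q)s_i=0$ because $D_is_i=0$. So the variables $(D_i-q)s_j$, $i\ne j$, are centered and uncorrelated, with variance at most $1/4$. Hence $\E\|U\T DWs\|^2\le\delta\rho^2/4$, and Lemma \ref{lem:avg} gives $\avg\|U\T DWs\|^2\le\delta\rho^2$.

Put $\gamma=\beta\sqrt b$ in the first round, when $U$ is empty, and $\gamma=\sqrt\delta\ge\beta\sqrt b$ afterwards. In both cases
\begin{equation}\label{eq:f}
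(\avg\|f\|^2)^{1/2}\le C(\gamma\rho+\zeta).
\end{equation}

\emph{Step 2: the moments.} From $D_is_i=0$ and $W_{ii}=0$ we get the exact identities
\[
\E\,(DWs)(As)\T=qWA\T,\qquad
\E\,(DWs)_i(DWs)_j=\begin{cases}q^2(WW\T)_{ij},&i\ne j,\\ q\,(WW\T)_{ii},&i=j.\end{cases}
\]
By Lemma \ref{lem:avg}, the first matrix has sampling error at most $\beta\sqrt K\rho$ in Frobenius norm. The second has sampling error at most $\beta\rho^2$ in Frobenius norm, hence at most $2\sqrt b\,\beta\rho^2$ in trace norm.

Now replace $DWs$ by $v$ and $As$ by $z$. By \eqref{eq:z} and \eqref{eq:embed}, the first average changes by at most $C(\avg\|f\|^2)^{1/2}+C\zeta$ in Frobenius norm. The second changes by at most $\avg(2\|f\|\|Ws\|+\|f\|^2)$ in trace norm. Taking the diagonal part of a matrix does not increase its trace norm. So by \eqref{eq:f}, for some $\alpha=C(\gamma\rho+\zeta)$,
\begin{equation}\label{eq:mom}
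\|\hat M-WA\T\|_F\le\alpha,\qquad\|\hat\Sigma-WW\T\|_*\le\alpha(\rho+\alpha).
\end{equation}

\emph{Step 3: one round.} Let $\Theta=W(I-P)W\T$ and $\hat\Theta=\hat\Sigma-\hat M\hat M\T$. By \eqref{eq:mom}, $\|\hat\Theta-\Theta\|_*\le3\alpha(\rho+\alpha)$. Since $A(I-P)=0$, we have $W(I-P)=-\Pi\Lambda I_\Omega(I-P)$. By Lemma \ref{lem:local}(c), this is within $1.1\zeta$ of a matrix of rank at most $r$.

Let $\Pi_1$ and $\Pi_2$ project onto the complements of the top $r$ eigenvectors of $\hat\Theta$ and $\Theta$, respectively. Since $\tr\Pi_1\hat\Theta\le\tr\Pi_2\hat\Theta$,
\[
\|\Pi_1W(I-P)\|_F^2=\tr\Pi_1\Theta\le\tr\Pi_2\Theta+2\|\hat\Theta-\Theta\|_*\le2\zeta^2+6\alpha(\rho+\alpha).
\]
Let $\Pi_+$ project onto $\mathcal S^\perp$, so that $\Pi_+=\Pi_+\Pi=\Pi_+\Pi_1$. Then
\[
\Pi_+\bigl((J-\hat M)A-\Lambda I_\Omega\bigr)=\Pi_+(WA\T-\hat M)A+\Pi_+W(I-P)
\]
has Frobenius norm at most $\alpha+(2\zeta^2+6\alpha(\rho+\alpha))^{1/2}$.

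The rest of $(J-\hat M)A-\Lambda I_\Omega$ has columns in $\mathcal S$ and Frobenius norm at most $C\sqrt n$. After trimming and multiplying by the new $\Pi$, it contributes at most $Cn^{3/2}2^{-\ell}\le C\zeta$. So the new state, evaluated at the old $\Lambda$ restricted to the new $\Omega$, has error
\begin{equation}\label{eq:round}
\rho'\le C\bigl(\sqrt\gamma\,\rho+\sqrt{\zeta\rho}+\zeta\bigr).
\end{equation}
The new $\rho$ is at most $\rho'$. For diagonal $\Delta$ we have $\|\Pi\Delta I_\Omega\|_F^2\ge(1-\delta)\|\Delta\|_F^2$. By Pythagoras, the minimizer $\Lambda$ therefore moves by at most $2\rho'$.

\emph{Step 4: all rounds.} In the first round $\sqrt\gamma\,\rho\le2(\beta b^{3/2})^{1/2}\le C/\ell$, and $\sqrt{\zeta\rho}\le1/\ell$ by \eqref{eq:zeta}. So $\rho'\le C/\ell$. In later rounds \eqref{eq:round} gives $\rho'\le\rho/2+C\zeta$. The sum of $\rho'$ over all rounds is thus at most $C/\ell+C\ell\zeta\le C/\ell$. Each round increases $\|J\|_F$ by at most $\rho+\alpha$. Hence \eqref{eq:keep} persists, and at the end $\rho\le2^{1-\ell}+C\zeta\le C\zeta$.

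\emph{Step 5: the scales.} Zeros alone cannot determine $\Lambda$, but orthogonality does. We have $\Pi JA=\Pi\Lambda I_\Omega+W$ and $AA\T=I$, so
\[
\|\Pi JJ\T\Pi-\Pi\Lambda^2\Pi\|_F\le3\rho .
\]
The $i$-th diagonal entry of $\Pi\Lambda^2\Pi$ is $\sum_j\Pi_{ij}^2\lambda_j^2$. The symmetric matrix $(\Pi_{ij}^2)$ has diagonal entries at least $(1-\delta)^2$ and off-diagonal row sums $\Pi_{ii}-\Pi_{ii}^2\le\delta$. Its eigenvalues are therefore at least $1/2$. Thus $\|\diag(t)-\Lambda^2\|_F\le6\rho$, and $\|\diag(t)^{-1/2}\Lambda-I\|_F\le C\rho$. The claim now follows from \eqref{eq:dec} for the final state and Lemma \ref{lem:avg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:finish}

\emph{Accuracy of the elimination.} The matrix $Z=[\Psi;I_\Omega]$ has $k\le10m+4b\le5b$ orthonormal rows. Let $\mathcal U$ be the sum of the row spaces of $A$ and $Z$, so that $\dim\mathcal U\le7b$. Let $S_1$ have columns $s/\sqrt{p_0}$ over the batch that defines $X_1$ and $Y_1$. By \eqref{eq:embed},
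\begin{equation}\label{eq:iso}
\tfrac12\|w\|\le\|w\T S_1\|\le2\|w\|\qquad(w\in\mathcal U).
\end{equation}
By \eqref{eq:z}, \eqref{eq:inv} and Lemma \ref{lem:refine},
\[
\|Y_1-AS_1\|_F+\|X_1-ZS_1\|_F\le C\zeta .
\]
In particular $Y_1Y_1\T\succeq I/16$ and $\|M\|\le C$.

Write $Z=ZA\T A+Z(I-P)$. A best rank-$r$ approximation $L$ of $Z(I-P)$ has rows in $\mathcal U$, and its error is at most $\zeta$ by Lemma \ref{lem:local}(c). Hence $\|X_1-ZA\T Y_1-LS_1\|_F\le C\zeta$. Multiplying on the right by the projector $I-Y_1^\dagger Y_1$ shows that $X_1-MY_1$ is within $C\zeta$ of a matrix of rank at most $r$. The choice of $Q_1$ then gives $\|Q_1(X_1-MY_1)\|_F\le C\zeta$. So $\|Q_1(Z-MA)S_1\|_F\le C\zeta$, and \eqref{eq:iso} gives
\[
\|Q_1Z-Q_1MA\|_F\le C\zeta .
\]
Both $Q_1Z$ and $A$ have orthonormal rows, so $\|Q_1MM\T Q_1\T-I\|_F\le C\zeta$. Therefore $F'$ is well defined, $\|F'-Q_1M\|_F\le C\zeta$, and $\|F'GV-Q_1Z\|_F\le C\zeta$.

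Adding the errors of the children, both error bounds in \eqref{eq:inv} hold for $B$ with $C\zeta=4C\eta_{h-1}$ in place of $\eta_h$. We take $C_*=4C$.

\emph{The local problem does not grow.} Clearly $R_B\subseteq S_B$ and $\rows(\Psi_B)\le r$. By Lemmas \ref{lem:local}, \ref{lem:find} and \ref{lem:refine},
\[
\rows(G_B)\le K-k+r\le|S_B\setminus(R\cup\Omega)|+7m\le4m\ell+10m\ell^4+7m\le b .
\]
This completes the induction.

\emph{The top level.} Here $S_B=[n]$ and $r=0$. Lemmas \ref{lem:local}(b) and \ref{lem:find} give $\Omega_0=[n]\setminus R$, and Algorithm \ref{alg:refine} deletes nothing. So $R_{[n]}=[n]$ and $\Psi_{[n]}$ is empty. Thus $\Phi_{[n]}$ and $F_{[n]}$ are $n\times n$ orthogonal matrices, and
\[
\|\hat V-V\|_F=\|\Phi_{[n]}-F_{[n]}V\|_F\le\eta_{h_1}\le\epsilon .
\]
Columns of $X$ have norm at most $2\sqrt n$. So every entry of $\hat V\T Y-X$ has magnitude at most $2\sqrt n\,\eta_{h_1}+\eta\le\epsilon<1/2$, and thresholding recovers the support exactly.

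\emph{Cost.} Each level uses $\ell+3$ batches. The number of columns used for $\hat V$ is $O(\ell^2p_0)=O(m^3\theta^{-3}\ell^{22})$. The algorithm processes $O(1+n/b)$ intervals. At each of them, $Gy$ and $\Psi\hat s$ are obtained from the corresponding vectors of the children through matrices of size $O(b)$. The work per interval is therefore $\mathrm{poly}(b,1/\theta)$.

Up to permutations, $F_{[n]}$ is the product of the matrices $[F';G']$, and $\Phi_{[n]}$ is the product of the matrices $[Q_1;Q_2]$. Each factor acts on some $d\le\min(5b,n)$ coordinates, and is a product of at most $d$ reflections supported there. This gives $O(n)$ reflections in all. Moving a permutation past a reflection does not change the size of its support, so the permutations can be absorbed in the order of the atoms. Applying $\hat V\T$ to a vector then costs $O(nb)$. \qed

\subsection{Proof of Lemma \ref{lem:ex}}

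For (a) and (b), take $S=B$. The identity
\[
E_BVV'-VV'E_B=(E_BV-VE_B)V'+V(E_BV'-V'E_B)
\]
shows that the rank of the commutator with $E_B$ is subadditive over products. For a reflection, the commutator is $2(uu\T E_B-E_Buu\T)$. It has rank at most $2$, and it vanishes unless the reflection crosses $B$. This proves (a).

For a banded matrix and any interval $B$, the block $V[B,B^c]$ has at most $2k$ nonzero rows, and $V[B^c,B]$ has at most $2k$ nonzero columns. A wavelet transform computed in place is a product of at most $\log_2n$ stages. Each stage is cyclically $k$-banded on a subgrid and is the identity elsewhere, and $B$ meets that subgrid in an interval. This proves (b).

For (c), fix a gap between consecutive eigenvalues of $L_0$. It contains a point $t$ at distance at least $g/(2n+2)$ from both spectra. The eigenvalues of $M_i=(L_i-tI)/2$ then have magnitudes in $[a,1]$, where $a=g/(4n+4)$. Following Newman \cite{newman}, for an integer $c\ge1$ put
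\[
f(x)=\prod_{j=0}^{\lceil\log_2(1/a)\rceil}(x+2^{-j})^c,\qquad f_\pm(x)=f(x)\pm f(-x),\qquad\varphi=f_-/f_+ .
\]
For $x\in[a,1]$, some $2^{-j}$ lies in $[x/2,x]$, so $|f(-x)/f(x)|\le3^{-c}$. Hence, on both spectra, $f_+$ has no zero and $\varphi$ is within $3^{1-c}$ of the sign function. Next,
\begin{multline*}
f_+(M_1)\bigl(\varphi(M_1)-\varphi(M_0)\bigr)f_+(M_0)\\
=\bigl(f_-(M_1)-f_-(M_0)\bigr)f_+(M_0)-\bigl(f_+(M_1)-f_+(M_0)\bigr)f_-(M_0).
\end{multline*}
Since $M_1^j-M_0^j=\sum_{i<j}M_1^i(M_1-M_0)M_0^{j-1-i}$, the range of the right side lies in $\sum_{i<\deg f}M_1^i\range(M_1-M_0)$. So $\rank(\varphi(M_1)-\varphi(M_0))\le k\deg f$.

It follows that the spectral projectors of $L_0$ and $L_1$ for $(-\infty,t)$ differ by a matrix within $3^{1-c}$ of one of rank at most $k\deg f$. Apply this at the two ends of an interval $B$; an end of $[n]$ contributes nothing. We obtain a set $S$ such that $V_0E_BV_0\T-V_1E_SV_1\T$ is within $2\cdot3^{1-c}$ of a matrix of rank at most $2k\deg f$. Multiply by $V_0\T$ on the left and by $V_1$ on the right, and take $c=\lceil\log_3(6/\eta)\rceil$. \qed

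\end{document}
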